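\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{On Minimal Spectral Factors in Several Variables and the Integer that Obstructs Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the factorizations $\Phi=W^*W$ of a rational matrix-valued spectral density in $d$ variables in which $W$ is rational, has full row rank and half the McMillan degree of $\Phi$, and has no poles or zeroes in prescribed regions. We prove that such a factor is essentially unique for every $d$. Apart from an evident condition on the location of the poles and zeroes of $\Phi$, the only obstruction to its existence is one non-negative integer, a second Chern number. The density may be rank-deficient and may have poles and zeroes on the torus. For non-degenerate Laurent polynomials we compute the integer from the degree of the null direction of $\Phi$. For outer factors of a bounded, boundedly invertible density in two variables, it is the rank of the commutator of the two half-plane predictors. We also characterize all bounded, boundedly invertible densities in two variables, rational or not, for which this rank is finite.
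\end{abstract}

\section{Introduction and problem definition}

A spectral factor turns the second-order description of a stationary signal into a linear model driven by white noise. For rational spectra in one variable the theory is complete. Youla \cite{Youla} constructed the outer factor with no assumption on rank or on boundary singularities. In discrete time, Baggio and Ferrante showed that the regions free of poles and of zeroes may be prescribed independently \cite{BF1}, and that the factor of least McMillan degree is then unique up to a constant orthogonal matrix \cite{BF2}. They later parametrized all minimal factors \cite{BF3}.

Images, random fields and spatially invariant systems lead to spectra in $d\ge2$ variables. The half-plane factor of Helson and Lowdenslager \cite{HL,ES} exists under mild assumptions, but it is usually not rational. For a strictly positive scalar trigonometric polynomial in two variables, Geronimo and Woerdeman \cite{GW1} characterized the existence of a stable polynomial factor by a rank condition on the moments of the reciprocal. There are versions for operator coefficients \cite{GW2} and for another zero region \cite{GI}, and a Schur complement test for a notion of outer factor in $d$ variables \cite{DW}. Two-variable factorizations with no minimality requirement are constructed in \cite{Kummert}.

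In the scalar case the reason for failure is plain. An irreducible polynomial cannot be split, and its zero set may meet both the polydisc and its reflection. For matrices this leaves a basic question. \emph{Once the poles and zeroes of $\Phi$ can be divided between $W$ and $W^*$, what else stands in the way?} In one variable nothing does. We show that in several variables the answer is one non-negative integer $\kappa$, which we call the \emph{charge}.

\begin{itemize}
\item Theorem \ref{thm1} extends the results of \cite{BF1,BF2} to every rational spectrum in any number of variables. A minimal factor of full row rank with prescribed regions exists if and only if the regions are compatible with the poles and zeroes of $\Phi$ and $\kappa=0$. It is essentially unique.
\item Theorem \ref{thm2} computes $\kappa$ for non-degenerate Laurent polynomials. For instance, let $\Phi$ be $r\times r$ of degree $(m_1,m_2)$, with $\det\Phi=|p|^2$ on the torus, where $p$ has full degree and defines a smooth curve different from its reflection. Then the null direction of $\Phi$ along this curve has degree at least $r(r-1)m_1m_2$. Equality holds exactly when $p$ is the determinant of a polynomial spectral factor.
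\item Theorem \ref{thm3} concerns arbitrary bounded, boundedly invertible densities in two variables. The commutator of the two half-plane predictors has finite rank if and only if $\Phi=W^*\Psi W$, with $W$ and $W^{-1}$ bounded and analytic in the bidisc and $\Psi$ a Laurent polynomial of determinant one. For rational $\Phi$ this happens exactly when the scalar obstruction is absent, and the rank is then $\kappa$. In that case the optimal quarter-plane predictor is rational, even if there is no outer factor.
\end{itemize}

The proof in \cite{BF2} decomposes an all-pass function into factors of degree one, a tool that is not available for $d\ge2$. We describe a factor instead by one lattice along each hypersurface, and assemble these lattices into a sheaf. Several ideas are borrowed. Martin and Hermann \cite{MH} read the McMillan degree as a first Chern number. Knus, Ojanguren and Parimala \cite{KOP} studied positive definite unimodular forms over $\mathbb{R}[x,y]$ through vector bundles on the projective plane. The link between \emph{commuting} half-plane predictors and quarter-plane innovations is classical \cite{KM,Soltani}. To our knowledge, the three results above are new.

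{\noindent\bfseries Paper structure.} In \S II we introduce lattices and the charge and prove three lemmata. The theorems and their consequences are in \S III. Some remaining questions are collected in \S IV.

{\noindent\bfseries Notation.} The unit disc, the unit circle and the exterior of the closed disc in $\overline\C=\C\cup\{\infty\}$ are $\D$, $\T$ and $\EE$. We put $X=\overline\C^{\,d}$, $K=\C(z_1,\dots,z_d)$ and $\sigma(z)=(1/\bar z_1,\dots,1/\bar z_d)$. For a rational matrix $G$, the normal rank is $\rk G$, and $G^*(z)$ is the conjugate transpose of $G(\sigma z)$.

A \emph{hypersurface} $Y\subset X$ is always irreducible. It is either one of the sets $\{z_i=\infty\}$, or it is \emph{finite}, that is, the closure of the zero set of an irreducible polynomial. Its degree is $1$ in the first case and the sum of the partial degrees of the polynomial in the second. The reflection $Y^*=\sigma(Y)$ has the same divisor class, hence the same degree. The sets $\{z_i=0\}$ and $\{z_i=\infty\}$ are the \emph{coordinate} hypersurfaces. The rational functions with no pole along $Y$ form a discrete valuation ring $R_Y$. For standard facts on coherent sheaves we refer to \cite{Har}.

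\section{Preliminary results}

Let $t$ generate the maximal ideal of $R_Y$. By left and right factors invertible over $R_Y$, a rational matrix $G$ of rank $r$ reduces to its local Smith--McMillan form, which is $\mathrm{diag}[t^{k_1},\dots,t^{k_r}]$ bordered by zeroes. We put
\[
\delta_p(G;Y)=\sum_i\max(-k_i,0),\qquad \delta_z(G;Y)=\sum_i\max(k_i,0),
\]
and call $Y$ a \emph{pole} or a \emph{zero} of $G$ when the corresponding number is positive. The first number is the largest pole order of a minor of $G$. If $G$ has full row rank, the second vanishes exactly when $G$ has a right inverse over $R_Y$. The \emph{McMillan degree} is
\[
\delta_M(G)=\sum_Y\delta_p(G;Y)\deg Y .
\]

\begin{Definition}[Positive space, lattice]
A \emph{positive space} is a finite-dimensional $K$-space $V$ with a $K$-valued form, linear in the first argument, such that $\langle g,f\rangle=\langle f,g\rangle^*$ and, for $f\ne0$, the function $\langle f,f\rangle$ is non-zero and non-negative on $\T^d$. A \emph{lattice at $Y$} is the $R_Y$-span of a basis of $V$. The \emph{dual} of a lattice $A$ at $Y^*$ is the lattice $A^\#=\{f:\langle f,A\rangle\subset R_Y\}$ at $Y$.
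\end{Definition}

Duality is an involution that exchanges sums and intersections. For lattices at the same hypersurface, let $\ell(A,B)$ be the length of $A/(A\cap B)$. Then
\begin{equation}\label{tri}
\ell(A,C)\le \ell(A,B)+\ell(B,C),\qquad \ell(A^\#,B^\#)=\ell(B,A).
\end{equation}
The inequality follows from the chain $A\supset A\cap B\supset A\cap B\cap C$, and the identity from a basis adapted to both lattices. The difference $\ell(A,B)-\ell(B,A)$ is the order of the determinant of a change of basis, so it is additive along $A,B,C$.

A hypersurface $Y$ is \emph{toral} if $Y\cap\T^d$ is Zariski dense in $Y$. In that case $Y=Y^*$. For $d=1$ the toral hypersurfaces are the points of $\T$.

\begin{Lemma}\label{toral}
\leavevmode
\begin{enumerate}
\item Let $Y$ be toral. A non-zero rational function that is non-negative on $\T^d$ has even order along $Y$. The order of a finite sum of such functions is the least of their orders.
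\item Let $Y$ be toral. A positive space has exactly one self-dual lattice at $Y$, namely $E^0_Y=\{f:\langle f,f\rangle\in R_Y\}$.
\item A hypersurface that meets neither $\D^d$ nor $\EE^d$ is toral.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) One of $t+t^*$ and $i(t-t^*)$ has order one, so we may assume $t=t^*$. Write the given functions as $t^{k_j}u_j$ with units $u_j$. By density there is $x\in Y\cap\T^d$ at which $t$ and all $u_j$ are regular, $dt\ne0$ and $u_j(x)\ne0$. On $\T^d$ the function $t$ is real and takes both signs near $x$. Hence each $k_j$ is even and $u_j(x)>0$, so the terms of least order cannot cancel.

2) Take an orthogonal basis $(e_i)$. By 1) we can rescale it so that each $\langle e_i,e_i\rangle$ is a unit. Its span is self-dual, and equals $E_Y^0$ by 1). Any self-dual lattice is contained in $E_Y^0$, and dualizing gives the opposite inclusion.

3) Such a $Y$ is finite, with equation $q=0$. For $\tau$ in a Zariski dense subset of $\T^d$, the polynomial $\lambda\mapsto q(\lambda\tau)$ has a root, and that root must have modulus one. So the scalar multiples of the points of $Y\cap\T^d$ are Zariski dense in $X$. The Zariski closure of $Y\cap\T^d$ therefore has dimension $d-1$.
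\end{proof}

\begin{Definition}[Family of lattices]
A \emph{family} in a positive space is a choice of a lattice $E_Y$ at every hypersurface, such that one fixed basis spans $E_Y$ for all but finitely many $Y$. It is \emph{self-dual} if $E_{Y^*}^\#=E_Y$ for every $Y$.
\end{Definition}

A family defines a coherent reflexive sheaf
\[
\cE(U)=\bigcap_{Y\cap U\neq\emptyset}E_Y ,
\]
whose stalk at the generic point of $Y$ is $E_Y$ \cite[Ch.~VII, \S4]{Bou}. Such a sheaf is a vector bundle outside an algebraic set $S$ of codimension at least three \cite[Cor.~1.4]{Har2}. We may take $S=\sigma(S)$, and $S$ is empty for $d\le2$.

If $E_Y\subset E_{Y^*}^\#$ for all $Y$, then
\begin{equation}\label{c1}
2c_1(\cE)=-\sum_Y\ell(E_{Y^*}^\#,E_Y)\,[Y].
\end{equation}
Indeed, a basis of $V$ gives a rational section of $\det\cE$, with divisor $\sum n_YY$, say. The Gram determinant of this basis has order $n_Y+n_{Y^*}+\ell(E_{Y^*}^\#,E_Y)$ along $Y$, and its divisor has class zero. In particular a self-dual family has $c_1=0$.

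For $d=2$, let $\cE$ have rank $s$ and let $c_1(\cE)$ have bidegree $(\alpha,\beta)$. The Riemann--Roch theorem and Serre vanishing give, for large $N$,
\begin{equation}\label{RR}
\dim H^0(\cE(N,N))=s(N+1)^2+(\alpha+\beta)(N+1)+\alpha\beta-c_2(\cE).
\end{equation}
With $\zeta=z_1z_2$, the space on the left consists of the $f\in V$ such that $f\in E_Y$ for finite $Y$ and $\zeta^{-N}f\in E_Y$ for $Y=\{z_i=\infty\}$.

\begin{Definition}[Charge]
An \emph{$(i,j)$-slice} is a copy of $\overline\C^{\,2}$ obtained by freezing all variables but $z_i,z_j$. For a self-dual family, let $\kappa_{ij}$ be the second Chern number of $\cE$ on an $(i,j)$-slice that avoids $S$. These slices form a non-empty connected family, so the choice does not matter. The \emph{charge} is $\kappa=\sum_{i<j}\kappa_{ij}$. It is zero if $d=1$ or $\dim V=1$.
\end{Definition}

The next lemma is an instance of Bogomolov's inequality and its case of equality \cite{Simpson}. Positivity on the torus allows a direct proof.

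\begin{Lemma}\label{key}
A self-dual family has $\kappa\ge0$. Moreover, $\kappa=0$ if and only if one orthonormal basis of $V$ spans $E_Y$ for every $Y$.
\end{Lemma}

\begin{proof}
Let $r=\dim V$ and $x\notin S$. The matrix of inner products between local frames of $\cE$ at $x$ and at $\sigma x$ is invertible over $R_Y$ for every $Y\ni x$. Hence it is regular and invertible at $x$. So $\cE$ is, outside $S$, a bundle with trivial determinant whose fibres at $x$ and $\sigma x$ are perfectly paired, and the pairing is positive definite on $\T^d$. We use only these properties. They pass to the lines and slices that avoid $S$ and have their frozen coordinates in $\T$. They also pass to $\{z_1=\tau\}$ for all but finitely many $\tau\in\T$.

The inner product of two global sections has no poles, so it is constant. Thus a non-zero section vanishes nowhere on $\T^d\setminus S$, and $h^0:=\dim H^0(\cE)\le r$. If $h^0=r$, an orthonormal basis of $H^0(\cE)$ has Gram matrix $I_r$ everywhere, so it is a frame outside $S$ and spans every $E_Y$. Conversely, such a basis trivializes $\cE$ and gives $\kappa=0$. It remains to prove that $\kappa\ge0$, and that $\kappa=0$ implies $h^0=r$.

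\emph{The case $d=1$.} By the Birkhoff--Grothendieck theorem, $\cE$ is a sum of line bundles whose degrees add up to zero. A summand of positive degree would have a non-zero section vanishing at $z=1$. So $\cE$ is trivial.

\emph{The case $d=2$.} Put $h(a,b)=\dim H^0(\cE(a,b))$. Since $\cE$ is trivial on the line $z_1=1$, restriction to that line gives $h(a,b)\le h(a-1,b)+r(b+1)$ for $b\geq0$. The same holds with the variables exchanged. Therefore $r(a+1)(b+1)-h(a,b)$ is non-decreasing in $a,b\ge0$. It equals $r-h^0$ at the origin and, by \eqref{RR}, it equals $\kappa$ for large $a=b$. Hence $\kappa\ge r-h^0\ge0$.

\emph{The case $d\ge3$.} As $\T^{d-2}$ is Zariski dense, the previous case gives $\kappa_{ij}\ge0$. Suppose that $\kappa=0$. Then $\cE$ is trivial on every slice that avoids $S$ and has its frozen coordinates in $\T$.

Let $\pi:X\to B=\overline\C^{\,d-1}$ forget $z_1$. The set $\pi(S)$ has codimension at least two. By semicontinuity, the points $b\notin\pi(S)$ such that $\cE$ is non-trivial on $\pi^{-1}(b)$ form a closed subset $J$ of $B\setminus\pi(S)$. Suppose that $J$ contains a dense open part of a hypersurface of $B$. The equation of that hypersurface involves some $z_j$, so $J$ meets the generic line in the direction $z_j$. Then the generic $(1,j)$-slice contains a line on which $\cE$ is non-trivial, a contradiction.

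So $B'=B\setminus(\pi(S)\cup J)$ has a complement of codimension at least two. Over $B'$ we have $\cE\cong\pi^*\pi_*\cE$ by Grauert's theorem. Thus $\cE$ is there the pull-back of its restriction to $\{z_1=\tau\}$. For generic $\tau\in\T$ this restriction has charge zero, and is trivial by induction on $d$. Sections extend across sets of codimension two, so $h^0=r$.
\end{proof}

The last lemma is analytic and does not require rationality. Let $d=2$, and call a measurable $r\times r$ function $\Phi$ on $\T^2$ \emph{coercive} if $cI_r\le\Phi\le c^{-1}I_r$ almost everywhere for some $c>0$. Let $\cH$ be $L^2(\T^2;\C^r)$ with squared norm $\int f^*\Phi f$, the measure being normalized. Let $\cH_i$ consist of the $f$ whose Fourier coefficients $\hat f(n)$ vanish for $n_i<0$, and let $P_i$ be the orthogonal projection of $\cH$ onto $\cH_i$.

If $\Phi$ is the spectral density of a random field and the $z_i$ are the backward shifts, then $P_1$ and $P_2$ are the \emph{half-plane predictors}. The quarter-plane past is the Hardy space $H^2=\cH_1\cap\cH_2$. Put
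\[
\varrho(\Phi)=\rk(P_1P_2-P_2P_1),\qquad
\Gamma_N=\{f\in H^2:\ \Phi f\in\zeta^N\overline{H^2}\}.
\]

\begin{Lemma}\label{trace}
For every coercive $\Phi$, whether $\varrho(\Phi)$ is finite or not,
\[
\lim_{N\to\infty}\big[r(N+1)^2-\dim\Gamma_N\big]=\varrho(\Phi).
\]
\end{Lemma}

\begin{proof}
We start with a standard fact on two projections $P,Q$ (cf.\ \cite{Halmos}). Put $A=PQP$ and $B=PQ(I-P)$. Then $A-A^2=BB^*$ and $[P,Q]=B-B^*$, so
\begin{equation}\label{two}
\tr\mathbf 1_{(0,1)}(PQP)=\rk B=\tfrac12\rk[P,Q].
\end{equation}

Let $Q_i=P_i-z_i^{N+1}P_iz_i^{-N-1}$, the projection onto $\cH_i\ominus z_i^{N+1}\cH_i$, and let $A_N=Q_1Q_2Q_1$. The eigenspace of $A_N$ for the eigenvalue $1$ is the intersection of the ranges of $Q_1$ and $Q_2$. This is $\Gamma_N$.

Apply the Wiener--Masani factorization \cite{WM} in the variable $z_i$, with the other variable as a parameter (see \cite{ES}). It gives $\Phi=W_i^*W_i$, with $W_i^{\pm1}$ measurable, bounded and analytic in $z_i$. The range of $Q_i$ has the orthonormal basis $z^nW_i^{-1}e_l$, where $0\le n_i\le N$, the other exponent is arbitrary and $1\le l\le r$. The inner products between the two bases are Fourier coefficients of the entries of the unitary function $W_2W_1^{-1}$. Each coefficient occurs $(N+1)^2$ times. By Parseval's identity, $\tr A_N=r(N+1)^2$.

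Let $\varphi_0(x)=x\mathbf 1_{(0,1)}(x)$ and $\varphi_1(x)=(1-x)\mathbf 1_{(0,1)}(x)$. The quantity in the statement is then $\tr\varphi_0(A_N)$. For $\epsilon\in\{0,1\}^2$, let $Z_\epsilon$ be multiplication by $z^{(N+1)\epsilon}$. Since $P_1$ commutes with $z_2$ and $P_2$ with $z_1$, we have $[Q_1,Q_2]=\sum_\epsilon\pm Z_\epsilon[P_1,P_2]Z_\epsilon^*$. By \eqref{two},
\begin{equation}\label{upper}
\tr\varphi_0(A_N)+\tr\varphi_1(A_N)\le2\varrho(\Phi).
\end{equation}

Write $P_i^{(0)}=P_i$ and $P_i^{(1)}=I-P_i$. As $N\to\infty$, $Z_\epsilon^*Q_iZ_\epsilon\to P_i^{(\epsilon_i)}$ strongly. Hence, for continuous $\varphi\ge0$,
\[
Z_\epsilon^*\varphi(A_N)Z_\epsilon\to\varphi(T_\epsilon)\ \text{ strongly},\qquad
T_\epsilon=P_1^{(\epsilon_1)}P_2^{(\epsilon_2)}P_1^{(\epsilon_1)} .
\]
For a finite orthonormal set $\{u_j\}$, the Gram matrix of all the vectors $Z_\epsilon u_j$ tends to the identity, by the Riemann--Lebesgue lemma. Testing $\varphi(A_N)$ on these vectors, and then taking the supremum over $\{u_j\}$, gives
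\[
\liminf_N\tr\varphi(A_N)\ge\sum_\epsilon\tr\varphi(T_\epsilon).
\]
By monotone approximation this also holds for $\varphi=\varphi_k$, $k=0,1$. Now $T_{(\epsilon_1,0)}+T_{(\epsilon_1,1)}=P_1^{(\epsilon_1)}$, so
\[
\varphi_k(T_{(\epsilon_1,0)})+\varphi_k(T_{(\epsilon_1,1)})=\mathbf 1_{(0,1)}(T_{(\epsilon_1,0)}).
\]
By \eqref{two} the right side has trace $\varrho(\Phi)/2$. Thus $\liminf\tr\varphi_k(A_N)\ge\varrho(\Phi)$ for both values of $k$. Together with \eqref{upper}, this proves the lemma.
\end{proof}

\section{The main theorems}

We first carry the notions of \cite{BF2} over to $d$ variables.

\begin{Definition}[Spectrum, minimal spectral factor]
A \emph{spectrum} is a matrix $\Phi=\Phi^*\in K^{n\times n}$ that is positive semi-definite wherever it is defined on $\T^d$. If $\rk\Phi=r$, a \emph{spectral factor} is a matrix $W\in K^{r\times n}$ with $\Phi=W^*W$. It is \emph{(stochastically) minimal} if $\delta_M(W)=\frac12\delta_M(\Phi)$.
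\end{Definition}

\begin{Definition}[Regions]
A \emph{region} is a set $\sA$ of hypersurfaces such that every non-toral hypersurface lies in $\sA$ or in $\sA^*=\{Y^*:Y\in\sA\}$. Two regions $\sA_p,\sA_z$ are \emph{compatible} with $\Phi$ if $\Phi$ has no pole in $\sA_p\cap\sA_p^*$ and no zero in $\sA_z\cap\sA_z^*$.
\end{Definition}

For $d\ge2$ the overlap $\sA\cap\sA^*$ is never empty. For example, $5+z_1+z_1^{-1}+z_2+z_2^{-1}=0$ defines a non-toral hypersurface that equals its reflection.

A spectrum makes $V=K^n/\ker\Phi$ a positive space, with $\langle f,g\rangle=g^*\Phi f$. At each $Y$ we have two lattices: the image $L_Y$ of $R_Y^n$, and
\[
M_Y=\{f\in V:\Phi f\in R_Y^n\}=L_{Y^*}^\# .
\]
The local Smith--McMillan form shows that
\begin{equation}\label{LM}
\delta_p(\Phi;Y)=\ell(L_Y,M_Y),\qquad\delta_z(\Phi;Y)=\ell(M_Y,L_Y).
\end{equation}
Given compatible regions, we put $E_Y=E_Y^0$ for toral $Y$, and otherwise
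\begin{equation}\label{select}
E_Y=\begin{cases}
L_Y,&Y\in\sA_p\cap\sA_z,\\
M_Y,&Y\in\sA_p^*\cap\sA_z^*,\\
L_Y+M_Y,&Y\in\sA_p\cap\sA_z^*,\\
L_Y\cap M_Y,&Y\in\sA_p^*\cap\sA_z.
\end{cases}
\end{equation}
The cases agree where they overlap, because $L_Y\subset M_Y$ on $\sA_p\cap\sA_p^*$ and $M_Y\subset L_Y$ on $\sA_z\cap\sA_z^*$. Duality exchanges the first two cases, and also the last two. Finally, $E_Y=L_Y$ unless $Y$ is a pole or a zero of $\Phi$. So $(E_Y)$ is a self-dual family. We call it the \emph{selected family} and denote its charge by $\kappa(\Phi;\sA_p,\sA_z)$. By Lemma \ref{key} this is a non-negative integer.

\begin{Theorem}\label{thm1}
Let $\Phi\ne0$ be a spectrum in $d\ge1$ variables, and let $\sA_p,\sA_z$ be regions. Call \emph{solution} a minimal spectral factor with no pole in $\sA_p$ and no zero in $\sA_z$.
\begin{enumerate}
\item A solution exists if and only if the regions are compatible with $\Phi$ and $\kappa(\Phi;\sA_p,\sA_z)=0$.
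\item Any two solutions satisfy $W_1=TW$ with $T$ constant and unitary.
\item If $\sA_p=\sA_z$, every spectral factor with no pole or zero in this region is minimal.
\item If a solution exists, $\Phi$ has real coefficients and both regions are invariant under complex conjugation, then there is a real solution.
\end{enumerate}
\end{Theorem}

\begin{proof}
The argument has three steps.
\begin{enumerate}[i)]
\item We attach to every spectral factor a self-dual family, which determines it up to a constant unitary matrix.
\item We show that a factor is a solution exactly when the regions are compatible and its family is the selected one.
\item We decide by Lemma \ref{key} whether the selected family comes from a factor.
\end{enumerate}

\emph{Step i).} A spectral factor $W$ has the same kernel as $\Phi$, and defines an isometry of $V$ onto $K^r$ with its standard form. Thus the spectral factors are exactly the coordinate maps of the orthonormal bases of $V$. The basis belonging to $W$ spans the self-dual family
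\[
F_Y=\{f\in V:Wf\in R_Y^r\}.
\]
Two factors are related by $W_1=TW$, with $T$ rational and $T^*T=I_r$. If they have the same family, then $T$ has no poles and is constant.

\emph{Step ii).} As in \eqref{LM}, and then by duality,
\begin{equation}\label{four}
\begin{aligned}
\delta_p(W;Y)&=\ell(L_Y,F_Y),&\qquad\delta_p(W;Y^*)&=\ell(F_Y,M_Y),\\
\delta_z(W;Y)&=\ell(F_Y,L_Y),&\delta_z(W;Y^*)&=\ell(M_Y,F_Y).
\end{aligned}
\end{equation}
So \eqref{tri} gives
\begin{equation}\label{ineq}
\delta_p(\Phi;Y)\le\delta_p(W;Y)+\delta_p(W;Y^*),\qquad
\delta_z(\Phi;Y)\le\delta_z(W;Y)+\delta_z(W;Y^*).
\end{equation}
The two inequalities have the same slack, by additivity of $\ell(A,B)-\ell(B,A)$. Summing the first with weights $\deg Y$, we see that $W$ is minimal if and only if equality holds for every $Y$. The inequalities also show that the regions are compatible with $\Phi$ whenever some factor has no pole in $\sA_p$ and no zero in $\sA_z$. We assume compatibility from now on.

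Let $Y$ be toral. By Lemma \ref{toral}, $F_Y=E_Y^0$ for every factor. By the Cauchy--Binet formula, a principal minor of $\Phi$ is the sum of the terms $\mu^*\mu$, where $\mu$ runs over the minors of $W$ on the corresponding columns. By Lemma \ref{toral} the leading terms do not cancel, so $\delta_p(\Phi;Y)\ge2\delta_p(W;Y)$. Hence equality holds in \eqref{ineq}. Since $Y=Y^*$, compatibility now excludes a pole of $W$ if $Y\in\sA_p$, and a zero if $Y\in\sA_z$. So every factor meets all the requirements at toral hypersurfaces.

Let $Y$ be non-toral. By \eqref{four}, the requirements on poles and zeroes at $Y$ and $Y^*$ read as follows in the four cases of \eqref{select}:
\[
F_Y=L_Y,\qquad F_Y=M_Y,\qquad F_Y\supset L_Y+M_Y,\qquad F_Y\subset L_Y\cap M_Y .
\]
In the first two cases equality in \eqref{ineq} is automatic. These two cases cover all non-toral $Y$ when $\sA_p=\sA_z$, which proves 3). In the third case, equality means that $F_Y/M_Y$ and $(L_Y+M_Y)/M_Y$ have the same length, that is, $F_Y=L_Y+M_Y$. In the fourth it means that $L_Y/F_Y$ and $L_Y/(L_Y\cap M_Y)$ have the same length, that is, $F_Y=L_Y\cap M_Y$. Thus $W$ is a solution if and only if $F_Y=E_Y$ for all $Y$. With Step i), this proves 2).

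\emph{Step iii).} A solution therefore exists if and only if one orthonormal basis spans all the $E_Y$. By Lemma \ref{key} this means $\kappa=0$, which proves 1). Under the assumptions of 4), conjugation of coefficients preserves $\bigcap_YE_Y$. This space then has a real basis, whose Gram matrix is real and constant. Orthonormalizing it gives a real solution.
\end{proof}

\begin{Remark}
For $d=1$ the charge is zero. For regions symmetric about the real axis we recover the existence theorem of \cite{BF1} and the uniqueness theorem of \cite{BF2}. For $d=2$ and non-singular $\Phi$, the Euler characteristic of $\cE$ is $\chi(\cE)=r-\kappa$. With $\cE'=\cE\cap\cO^r$ we get
\[
\kappa=\chi(\cO^r/\cE')-\chi(\cE/\cE').
\]
The two quotients are supported on the selected poles and on the selected zeroes. So $\kappa=0$ is a second balance law between poles and zeroes, beyond the equality of their degrees.
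\end{Remark}

\begin{Remark}[Outer factors]\label{outer}
By Lemma \ref{toral}, the hypersurfaces that meet $\D^d$ form a region. Take it as both $\sA_p$ and $\sA_z$. We call the solutions \emph{outer} and the charge the \emph{outer charge}. A square factor is outer exactly when it is analytic in $\D^d$ together with its inverse.

Call a hypersurface \emph{mixed} if it meets both $\D^d$ and $\EE^d$. Compatibility says that $\Phi$ has no mixed pole or zero. For a non-singular Laurent polynomial $\Phi$, this holds if and only if $\det\Phi=p^*p$ for a polynomial $p$ without zeroes in $\D^d$. Indeed, coordinate hypersurfaces are not mixed, so $\Phi$ has no mixed poles and has the same mixed zeroes as $\det\Phi$. Theorem \ref{thm1} applies to the scalar $\det\Phi$ with charge zero, and its outer factor has no finite pole, by minimality.
\end{Remark}

We now compute the charge. Let $d\ge2$, and let $\Phi$ be an $r\times r$ Laurent polynomial spectrum whose exponents in $z_i$ lie in $[-m_i,m_i]$, with $m_i\ge1$. Let $\det\Phi=p^*p$ for a polynomial $p$. We call $(\Phi,p)$ \emph{non-degenerate} if
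\begin{itemize}
\item $p$ is irreducible and has degree $rm_i$ in each $z_i$;
\item its hypersurface $C$ differs from $C^*$ and is smooth outside a set of dimension at most $d-3$.
\end{itemize}
Then $\det\Phi$ has a simple zero along $C$, so $\Phi$ has corank one at the generic point of $C$. Its kernel defines the \emph{null direction}, a rational map $\nu:C\dashrightarrow\mathbb P^{r-1}$. A generic $(i,j)$-slice meets $C$ in a smooth curve. Let $\deg_{ij}\nu$ be the number of points of this curve that $\nu$ sends into a generic hyperplane, and put $\deg\nu=\sum_{i<j}\deg_{ij}\nu$.

\begin{Theorem}\label{thm2}
If $(\Phi,p)$ is non-degenerate, then
\[
\deg\nu\ \ge\ r(r-1)\sum_{i<j}m_im_j .
\]
Equality holds if and only if $\Phi=W^*W$ for a square polynomial matrix $W$ with $\det W=p$. Such a $W$ is unique up to a constant unitary left factor. The difference of the two sides is $\kappa(\Phi;\sA,\sA)$, where $\sA$ consists of the finite hypersurfaces other than $C$.
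\end{Theorem}

\begin{proof}
The set $\sA$ is a region compatible with $\Phi$. A polynomial factor with determinant $p$ is a solution, by part 3) of Theorem \ref{thm1}. Conversely, equality in \eqref{ineq} shows that a solution has no pole along $C$ and a simple zero there. So it is a polynomial with determinant $cp$, $|c|=1$, and a constant unitary factor removes $c$. By Theorem \ref{thm1} it only remains to compute the charge.

The selected family is $R_Y^r$ on $\sA$ and $M_Y$ elsewhere. Since $p$ has full degree and is not divisible by $z_i$, the matrix $z_i^{-m_i}\Phi$ is invertible over $R_Y$ for $Y=\{z_i=\infty\}$. So $M_Y=z_i^{-m_i}R_Y^r$ there. The lattice $M_C$ consists of the vectors $f/p$ with $f\in R_C^r$ and $\Phi f=0$ on $C$.

Remove the singular points of $C$ and the indeterminacy points of $\nu$, which form a set of codimension at least three in $X$. On the complement we have, with $m=(m_1,\dots,m_d)$, the exact sequence
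\[
0\to\cO(-m)^r\to\cE\to\nu^*\cO(-1)\otimes\cO((r-1)m)|_C\to0 .
\]
It stays exact on a generic $(i,j)$-slice, because the first arrow is generically an isomorphism there. On that slice, $C$ is a smooth curve of genus $(rm_i-1)(rm_j-1)$. The last term is a line bundle on it, of degree $2r(r-1)m_im_j-\deg_{ij}\nu$. Taking Euler characteristics,
\begin{align*}
r-\kappa_{ij}&=r(m_i-1)(m_j-1)+2r(r-1)m_im_j-\deg_{ij}\nu+1-(rm_i-1)(rm_j-1)\\
&=r+r(r-1)m_im_j-\deg_{ij}\nu .
\end{align*}
Summing over $i<j$ completes the proof.
\end{proof}

Two consequences follow for generic systems in two variables. Their zeroes cannot be reflected, and near them the determinant is the only obstruction.

\begin{Corollary}\label{generic}
Let $d=2$, $r\ge2$ and $m_1,m_2\ge1$. There is a dense open set of $r\times r$ polynomial matrices $W$ of degree at most $m_i$ in $z_i$ for which $\Phi=W^*W$ and $p=\det W$ have the following properties.
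\begin{enumerate}
\item The pair $(\Phi,\tilde p)$, with $\tilde p=z^{rm}p^*$, is non-degenerate and has charge $2r(r-1)m_1m_2$. Up to a constant unitary left factor, $W$ is the only square polynomial factor of $\Phi$ with the given degree bounds.
\item Let a spectrum $\Phi_1$ and a polynomial $p_1$ obey the same degree bounds as $\Phi$ and $p$ and be close enough to them. If $\det\Phi_1=p_1^*p_1$, then $\Phi_1$ has a square polynomial factor with determinant $p_1$.
\end{enumerate}
\end{Corollary}

\begin{proof}
We homogenize in each variable, so that ranks are defined on all of $X$. Consider the pairs $(A,B)$ of matrices of bidegree $m$ such that $\det A$ and $\det B$ define distinct smooth curves and $BA$ has rank at least $r-1$ everywhere. They form a Zariski open set. To see that it is non-empty, note that by Bertini's theorem generic $A,B$ give distinct smooth curves, on which they have corank one. Replacing $B$ by $BT$, with $T$ constant and generic, gives rank $r-1$ at the finitely many common points.

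The pairs $(W,z^mW^*)$ are a real form of the space of pairs, so they lie in this set for a dense open set of $W$. A smooth curve of bidegree $(rm_1,rm_2)$ is irreducible. Hence $(\Phi,p)$ and $(\Phi,\tilde p)$ are non-degenerate.

Along $C$, the adjugate of $z^m\Phi$ has rank one everywhere, and its entries have bidegree $2(r-1)m$. Its column and row spaces are the right and left null directions $\nu$ and $\nu'$. So $\deg\nu+\deg\nu'=4r(r-1)m_1m_2$. By Theorem \ref{thm2}, $\deg\nu=r(r-1)m_1m_2$. Reflection turns $\nu'$ into the right null direction on $C^*$, which therefore has degree $3r(r-1)m_1m_2$. This gives the stated charge. By unique factorization, the determinant of a factor with the given degree bounds is a constant multiple of $p$ or of $\tilde p$. Theorem \ref{thm2} excludes the second case and gives uniqueness in the first.

In 2), the smoothness and rank conditions persist. The curve and its null direction undergo a small deformation, so $\deg\nu$ does not change, and Theorem \ref{thm2} applies.
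\end{proof}

Our last theorem explains what a positive charge means for a random field. Like Kronecker's theorem on Hankel operators, it derives algebraic structure from a finite rank assumption.

\begin{Theorem}\label{thm3}
For a coercive $r\times r$ function $\Phi$ on $\T^2$, the following are equivalent.
\begin{enumerate}[(a)]
\item The commutator of the half-plane predictors has finite rank $\varrho(\Phi)$.
\item $\Phi=W^*\Psi W$, where $W$ and $W^{-1}$ are bounded and analytic in $\D^2$, and $\Psi$ is a Laurent polynomial spectrum with $\det\Psi=1$.
\end{enumerate}
In this case $\varrho(\Phi)$ is the outer charge of $\Psi$. In particular, $\varrho(\Phi)$ is $0$ or $\infty$ when $r=1$. If $\Phi$ is also rational, these conditions are equivalent to
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item $\Phi$ has no mixed pole or zero.
\end{enumerate}
Then $W$ can be chosen rational, and $\varrho(\Phi)$ is the outer charge of $\Phi$.
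\end{Theorem}

\begin{proof}
We first identify $\Gamma_N$ with a space of sections when $\Phi$ is rational. For the converse we build a bundle out of the spaces $\Gamma_N$, and obtain $W$ from a frame of it.

Two observations are used throughout. If $f,g\in\Gamma_N$, then $\langle f,g\rangle=g^*(\Phi f)=(\Phi g)^*f$ has its Fourier support in $[-N,N]^2$. So it is a Laurent polynomial. Next, suppose that $\Phi$ is rational, and let $q\neq0$ be a polynomial with $q\Phi$ polynomial. For $f\in\Gamma_N$, the Fourier support of $(q\Phi)f=q(\Phi f)$ is bounded both below and above. So $f$ is rational.

\emph{(c) implies (a).} Let $\cE$ be the sheaf of the selected family for outer factors. We have $E_Y=R_Y^r$ if $Y$ meets $\D^2$, and $E_Y=M_Y$ if $Y$ meets $\EE^2$. This includes toral $Y$ of either kind, since they are mixed and so $L_Y=M_Y=E_Y^0$. We claim that $\Gamma_N=H^0(\cE(N,N))$.

Let $f\in\Gamma_N$. Then $f$ has no pole meeting $\D^2$, and $\zeta^{-N}\Phi f$ has none meeting $\EE^2$. Also $f\in E_Y^0$ for toral $Y$, because $\langle f,f\rangle$ is a Laurent polynomial. By Lemma \ref{toral} this covers all $Y$, so $f$ is a section.

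Conversely, let $f$ be a section. By self-duality, $\langle f,f\rangle$ has only coordinate poles, so $f$ is bounded on $\T^2$. Its denominator has no zero in $\D^2$. By Hurwitz's theorem, for almost all $z_2\in\T$ it has no zero with $z_1\in\D$. Hence $f\in\cH_1$, and likewise $f\in\cH_2$. The same argument applies to $(\zeta^{-N}\Phi f)^*$, so $f\in\Gamma_N$. Now \eqref{RR} and Lemma \ref{trace} give $\varrho(\Phi)=\kappa$.

\emph{(b) implies (a).} Multiplication by $W$ is a unitary map from the space $\cH$ of $\Phi$ to that of $\Psi$, and it maps each $\cH_i$ onto $\cH_i$. So $\varrho(\Phi)=\varrho(\Psi)$. Moreover, $\Psi$ is coercive and satisfies (c).

\emph{(a) implies (b).} The increasing unions
\[
\Gamma^+=\bigcup_N\Gamma_N,\qquad\Gamma^-=\bigcup_N\zeta^{-N}\Gamma_N
\]
are modules over $\C[z_1,z_2]$ and $\C[z_1^{-1},z_2^{-1}]$, respectively. They satisfy
\begin{equation}\label{gam}
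\Gamma^+\subset H^2,\qquad\Phi\Gamma^-\subset\overline{H^2},\qquad\langle\Gamma^+,\Gamma^-\rangle\subset\C[z_1,z_2].
\end{equation}
Let $V$ be their common $K$-span among the measurable functions on $\T^2$. The form $g^*\Phi f$ is $K$-valued and positive on $V$. Vectors that are independent over $K$ have a non-zero rational Gram determinant, so they are independent at almost every point. Thus $V$ is a positive space of dimension $s\le r$.

Put $E_Y=R_Y\Gamma^+$ if $Y$ is finite, and $E_Y=R_Y\Gamma^-$ if $Y^*$ is finite. The definitions agree when both apply, since $\zeta$ is then a unit. By \eqref{gam}, $\langle E_Y,E_{Y^*}\rangle\subset R_Y$ for all $Y$. Each $E_Y$ contains a basis of $V$, so each is also contained in the dual of a lattice, and is itself a lattice. A fixed basis in $\Gamma^+$ spans $E_Y$ whenever $Y$ is neither a coordinate line nor a zero of its Gram determinant. So $(E_Y)$ is a family with $E_Y\subset E_{Y^*}^\#$, and its bundle satisfies $\Gamma_N\subset H^0(\cE(N,N))$. By Lemma \ref{trace}, \eqref{c1} and \eqref{RR},
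\[
r(N+1)^2-O(1)\ \le\ s(N+1)^2-\frac{N+1}2\sum_Y\ell(E_{Y^*}^\#,E_Y)\deg Y+O(1).
\]
It follows that $s=r$ and that the family is self-dual.

By Seshadri's theorem \cite{Ses}, every algebraic vector bundle on $\C^2$ is trivial. Let the columns of $G$ be a frame of $\cE$ over $\C^2$, and put $\Psi=G^*\Phi G$. By self-duality, $\Psi$ is invertible over $R_Y$ for every non-coordinate $Y$. So it is a Laurent polynomial whose determinant is a monomial. Being non-negative on $\T^2$, this determinant is constant, and we rescale $G$ to make it $1$. By coercivity, $G$ and the dual basis $G'=G\Psi^{-1}$ are bounded on $\T^2$.

Let $g$ be a column of $G$. Since $g\in R_Y\Gamma^+$ for every finite $Y$, the ideal of polynomials $q$ with $qg\in\Gamma^+$ vanishes on no curve. Its zero set is finite, so it contains non-zero polynomials $a(z_1)$ and $b(z_2)$. From $a(z_1)g\in\cH_2$ we get $g\in\cH_2$, and from $b(z_2)g\in\cH_1$ we get $g\in\cH_1$. So $G$ is bounded and analytic in $\D^2$.

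The columns of $G'$ lie in $E_Y^\#=R_{Y^*}\Gamma^-$ for every finite $Y$. The same argument over $\C[z_1^{-1},z_2^{-1}]$ shows that the columns of $\Phi G'$ lie in $\overline{H^2}$. Therefore $W=G^{-1}=(\Phi G')^*$ is bounded and analytic as well, and $\Phi=W^*\Psi W$.

\emph{(a) implies (c).} If $\Phi$ is rational, so are the elements of $V$, and hence so is $W$. Along a mixed curve, each of $W$, $W^*$ and $\Psi$ is invertible over $R_Y$. The same then holds for $\Phi$.
\end{proof}

\begin{Corollary}\label{pred}
Let $\Phi$ be a coercive rational spectrum on $\T^2$ with no mixed pole or zero. Then the orthogonal projection of $\cH$ onto $H^2$ maps Laurent polynomials to rational functions. That is, optimal prediction from the quarter-plane past is given by rational filters.
\end{Corollary}

\begin{proof}
By \eqref{two}, $P_1P_2P_1$ has finite spectrum, so the projection onto $H^2$ is a polynomial in it. It suffices to show that $P_1$, and by symmetry $P_2$, preserves the space $\mathcal R$ of rational elements of $\cH$ without mixed poles. The rational matrices $W^{\pm1}$ of Theorem \ref{thm3} preserve $\mathcal R$, so we may take $\Phi=\Psi$.

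Let $f\in\mathcal R$. Separate the irreducible factors of its denominator that have no zero in $\D^2$ from the others, whose curves miss $\EE^2$. Partial fractions over $\C(z_2)$ give a corresponding splitting $f=f_++f_-$, with $f_-$ strictly proper in $z_1$. For almost every $z_2\in\T$, neither term has a pole with $z_1\in\T$. By Hurwitz's theorem, $f_+$ then has only non-negative frequencies in $z_1$, and $f_-$ only negative ones.

The projection $P_1$ acts separately for each $z_2$. So $h=P_1f-f_+$ is the unique function with non-negative frequencies such that $\Psi(f_--h)$ has only negative ones. Since $\Psi^{-1}$ is a Laurent polynomial, $h$ is a polynomial of bounded degree in $z_1$. Its coefficients are the unique solution of a finite linear system over $\C(z_2)$, so they are rational. The only new poles of $P_1f$ are lines on which one variable is constant, and these are not mixed.
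\end{proof}

\begin{Remark}
By \eqref{two}, a finite $\varrho(\Phi)$ is even. Every positive even value occurs already for $r=2$. Take integers $a,b\ge1$, a number $0<\gamma<1$, and
\[
\Phi=\begin{bmatrix}1&\gamma z_1^az_2^{-b}\\ \gamma z_1^{-a}z_2^{b}&1\end{bmatrix}.
\]
The space $\cH$ is the orthogonal sum of the planes spanned by $z^ne_1$ and $z^{n+(-a,b)}e_2$. Each plane reduces $P_1$ and $P_2$. They fail to commute on it exactly when $0\le n_1<a$ and $-b\le n_2<0$. So the outer charge is $2ab$. This spectrum has a constant determinant and a rational quarter-plane predictor, but no outer factor.
\end{Remark}

\section{Conclusions}

Uniqueness of the minimal spectral factor with prescribed regions holds in any number of variables. Existence requires, besides compatibility of the regions, the vanishing of one non-negative integer. For non-degenerate Laurent polynomials this integer is the excess degree of the null direction. For outer factors of coercive spectra in two variables it is the rank of the commutator of the half-plane predictors.

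Three questions are left open. The first is the least McMillan degree of a factor when the charge is positive and minimality is given up. The second is a state-space parametrization of the matrices $\Psi$ of given charge in Theorem \ref{thm3}, for which the ADHM construction of instantons is a natural model. The third is an analogue of Theorem \ref{thm3} for non-rational densities in three or more variables.

\end{document}
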